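# The Onset of Arbitrarily Fast Rates in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Moran and Velegkas showed that, in the realizable setting, every class with no infinite Littlestone tree can be learned from label queries at an arbitrarily fast rate. The rate takes effect only after a distribution-dependent number of queries. Their bound on this number is $O(4^m)$, where $m$ is the sample size at which a particular passive learner has zero error with probability $1/2$. We reduce the bound to $O(m\log m)$ and show that this is optimal in the worst case over classes and passive learners.

We also determine the cost of confidence and of adaptivity. Suppose a given passive learner has zero error with probability $2/3$ after $m$ examples, and enough unlabeled data are available. For $\delta\le1/10$, the worst-case number of label queries needed to reach zero error with probability $1-\delta$ in $r$ rounds is
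$$\Theta\big(m\min\{k,\ln m\}+m\,k^{1/r}\big),\qquad k=\min\{m,\ln(1/\delta)\}.$$
The upper bound rests on a derandomization theorem for exact learning. Every finite class that is identifiable with probability $3/5$ from $m$ randomized non-adaptive membership queries is identifiable from $O(m\log m)$ deterministic adaptive ones. All bounds concern queries, not running time.

## 1 Introduction

Hanneke, Karbasi, Moran and Velegkas [HKMV22] proved that the optimal universal rate of interactive learning is arbitrarily fast, exponential, or arbitrarily slow. The first case is the most surprising. If a class has no infinite Littlestone tree, then for every rate $R$ there is a learner that uses only label queries and eventually has expected error at most $R(n)$. No rate can improve on this. What remains to be improved is the *onset*: the number of queries after which the guarantee holds.

The proof of [HKMV22, Theorem 7] bounds the onset by $(3\cdot2^{m^*+1})^2$. Here $m^*$ is the number of random labeled examples after which the ordinal Standard Optimal Algorithm (SOA) has zero error with probability $1/2$. This is exponentially more than a passive learner needs for constant confidence. How many labels does it really cost to turn constant confidence into arbitrarily high confidence?

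Earlier work on universal rates for active learning [BHV10, Han12, HKMV24] studies the shape of the learning curve and absorbs the onset into distribution-dependent constants. The fine-grained theory of [BHM+23] determines the constant in the passive $1/n$ rate up to a universal factor. Neither addresses our question.

The closest tools come from exact learning. Suppose $m$ random examples identify each concept of a finite class $K$ with probability $2/3$. Repetition and a union bound give a fixed set of $O(m^2)$ points that identifies every concept, which is the idea behind the universal identification sequences of [GKS93]. Adaptive bounds of halving type [Heg95, SG04, AGM26] multiply $\log|K|$ by the cost of one halving step, saving at most a logarithm. Both factors can be of order $m$, so these bounds are also essentially quadratic. We know of no better general bound.

We show that the answer is $\Theta(m\log m)$, and that $\Theta(\log m/\log\log m)$ rounds of queries are necessary and sufficient to attain it. A single round costs $\Theta(m^2)$.

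### 1.1 Main Results

Let $\mathrm P$ be a distribution on $\mathcal X\times\{0,1\}$ and let $\mathrm{er}(h)=\mathrm P\{h(x)\ne y\}$. An *$r$-round active learner* receives a finite i.i.d. unlabeled pool, whose size it fixes in advance. It then requests labels of pool points in at most $r$ batches. Appendix A gives our conventions.

**Definition 1.** A passive learner $A$ *solves $\mathrm P$ with $m$ examples* if $\Pr_{S\sim\mathrm P^m}[\mathrm{er}(A(S))=0]\ge2/3$. Let $m_A(\mathrm P)$ be the least $m\ge2$ such that this holds at every sample size from $m$ on. Define $m_A^{1/2}(\mathrm P)$ in the same way, with $1/2$ in place of $2/3$.

Suppose $\mathbb H$ has no infinite Littlestone tree and $\mathrm P$ is realizable. The online learner of [BHM+21] then has zero error with probability tending to one, so both quantities are finite for it. It updates only after a mistake, so zero error persists once reached. For this learner, $m_A^{1/2}(\mathrm P)$ is the quantity $m^*$ above (or $2$, if that is larger).

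**Definition 2.** $N_r(m,\delta)$ is the least $n$ with the following property. For every domain and every passive learner $A$, some $r$-round active learner with $n$ queries has zero error with probability at least $1-\delta$ on every $\mathrm P$ that $A$ solves with $m$ examples.

Throughout, $c,C,m_0$ denote positive absolute constants, and
$$\Phi_r(m)=m\ln m+m^{1+1/r}.$$

**Theorem 1.** *Let $m\ge m_0$, $r\ge1$ and $0<\delta\le1/10$, and put $k=\min\{m,\ln(1/\delta)\}$. Then*
$$N_r(m,\delta)=\Theta\big(m\min\{k,\ln m\}+m\,k^{1/r}\big),$$
*with absolute implied constants.*

- *The upper bound holds for all $m\ge2$ and uses $O(m^2\ln(1/\delta))$ unlabeled examples.*
- *The lower bound holds for one class $\mathbb H_0$ on a countable domain, with no infinite Littlestone tree, and with $A$ any empirical risk minimizer (ERM) for $\mathbb H_0$. It holds even if the active learner knows the marginal and may query any point.*
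- *The first term is already necessary for a class of Littlestone dimension at most $2$.*

For $\delta\ge1/m$ the formula equals $m\ln(1/\delta)$ up to constants, which is the cost of simply repeating the passive learner. For smaller $\delta$, and with enough rounds, further confidence costs only unlabeled data. This locates the onset.

**Theorem 2.** *Let $A$ be a passive learner and $R$ a positive rate function.*

1. *For each $r$ there is an $r$-round active learner such that, whenever $m_A(\mathrm P)<\infty$, we have $\mathbb E[\mathrm{er}(\hat h_n)]\le R(n)$ for all $n\ge C\,\Phi_r(m_A(\mathrm P))$.*
2. *With no limit on rounds, there is an active learner such that, whenever $m=m_A^{1/2}(\mathrm P)<\infty$, we have $\mathbb E[\mathrm{er}(\hat h_n)]\le R(n)$ for all $n\ge Cm\ln m$.*
3. *For every $r$, every $r$-round active learner and every $m\ge m_0$, there are a distribution $\mathrm P$ realizable by $\mathbb H_0$ and a budget $n\ge c\,\Phi_r(m)$ such that $\mathbb E[\mathrm{er}(\hat h_n)]>e^{-n}$, although every ERM $A$ for $\mathbb H_0$ has $m_A(\mathrm P)\le m$.*

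Part 2 improves the onset in [HKMV22] from $O(4^{m^*})$ to $O(m^*\log m^*)$. Part 3 shows that no general bound in terms of a passive learner's sample size can be smaller, even for the rate $e^{-n}$.

Both upper bounds come from a statement about finite classes. Let $U$ be a finite set. A *non-adaptive $m$-query learner* draws a tuple $S\in U^m$ and a seed $\omega$ from any joint distribution that does not depend on the target $g\in\{0,1\}^U$. It then outputs a function of $(S,\omega,g(S))$. It *succeeds on $g$* if the output is $g$.

**Theorem 3.** *Let $m\ge2$ and $K\subseteq\{0,1\}^U$. Suppose a non-adaptive $m$-query learner succeeds on each $g\in K$ with probability at least $p$.*

1. *If $p=3/5$ and $1\le k\le2m$, then for each $r$ a randomized $r$-round strategy with $O(m\min\{k,\ln m\}+mk^{1/r})$ queries identifies each $g\in K$ with probability at least $1-e^{-k}$.*
2. *If $p=3/5$, then for each $r$ a deterministic $r$-round strategy with $O(\Phi_r(m))$ queries identifies every $g\in K$.*
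3. *If $p=2/5$, a deterministic strategy with $O(m\ln m)$ queries identifies every $g\in K$.*

*For $m\ge m_0$ and every $r$, part 2 is tight for some class in which $S$ is i.i.d. uniform.*

### 1.2 Examples

The first example shows that the logarithm is specific to label queries.

**Example 1** (Arbitrary binary queries). With general yes/no queries, one round of $m+1$ queries suffices for every $\delta$ (Appendix B.4). Conversely, take parities on $\mathbb F_2^{m-2}$ under the uniform marginal. A sample of size $m$ fails to span the space with probability at most $1/4$. A learner with at most $m-3$ binary queries identifies a random parity with probability at most $1/2$. So the analogue of $N_r(m,\delta)$ lies between $m-2$ and $m+1$.

The algorithm of [HKMV22] uses one round and only a median guarantee. The next example shows that this combination forces an exponential onset for some passive learners. It also explains the constant $2/3$ in Definition 1.

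**Example 2** (One round and a median guarantee). Put the uniform marginal on $\{0,1\}\times\mathbb F_2^d$. For $a\in\mathbb F_2^d$ and $\beta\in\{0,1\}$, let
$$h_{a,\beta}(0,z)=\langle a,z\rangle,\qquad h_{a,\beta}(1,z)=\beta\,\mathbb 1[z=a].$$
Given $m\ge5d+6$ examples, a passive learner uses the first coordinate of the first example as a fair coin, and solves for $a$ using the others. It reads $\beta$ if $(1,a)$ appears among them, and otherwise guesses with the coin. It fails to determine $a$ with probability at most $2^d(3/4)^{5(d+1)}\le2^{-d-2}$. It sees $(1,a)$ with probability at least $2^{-d-1}$. So it succeeds with probability at least $1/2$.

One batch of $2^{d-1}$ queries misses $(1,a)$ for at least half of the values of $a$. It therefore fails on a random target with probability at least $1/4$.

**Example 3** (Adaptive baselines). Theorem 3 does not extend to adaptive randomized learners. Arunachalam, Gilani and Mande [AGM26, Sections 1.1 and 1.2.1] give a class with randomized query complexity $O(q^2)$ and deterministic query complexity $\Omega(q^4)$.

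### 1.3 Techniques

**Candidate Labelings.** From [HKMV22] we take the idea of running a passive learner on all labelings of small batches and using queries to choose among the results. Our gain comes from counting the resulting candidates locally, near each labeling.

**Containers.** We cover each version space by a set from a small family that is fixed in advance. The greedy construction follows the fingerprint method of Kleitman and Winston [KW82]. We combine it with a lemma that repairs a random sample using few extra points, in the spirit of the fragment argument of [PP24].

**Hard Classes.** The logarithm comes from a random set system, as in lower bounds for $\varepsilon$-nets [KPW92]. The round lower bound is a pointer-chasing argument [NW93], with pointers stored in Hadamard codes. Codes hidden in blocks also appear in [AGM26]. A gain from a second round of deterministic queries is well known in group testing [DGV05].

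## 2 Overview of the Proofs

**Upper Bounds.** Let $\mu$ be the average law of the queries of the non-adaptive learner, and let $\Delta(g,h)$ be the set where $g$ and $h$ differ. The learner sees only about $m\mu(D)$ labels in a region $D$. Hence there are few concepts that differ from $g$ mainly inside $D$ (Lemma 1).

This count yields, for each concept $g$ and scale $s$, a family $\mathcal B(g,s)$ of subsets of $U$ (Lemma 2). A random sample of size $Fm$ hits all of them with probability at least $1-e^{-s}$. Once they are all hit, the version space of $g$ has logarithmic size $O(1+s/F)$. Each fresh sample therefore divides the logarithm of the number of candidates by about $F$, provided $F$ is at least a large multiple of $\ln m$.

Drawing a fresh sample in each round would cost $\Omega(m\log m)$ per round, which is too much. Instead we draw one sample and reuse it. In each later round, the sets it missed can be hit with only $O(m)$ further points (Lemma 3). The sets needed in later rounds depend on the sample, but a union bound over containers removes this dependence.

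---

**SampleAndRepair**: Input is a class $K$, a parameter $1\le k\le2m$, and a number of rounds $2\le r\le\lceil\ln(m+1)\rceil$.

1. Set $G=k^{1/r}$, $F=\lceil2000(G+\ln(m+1))\rceil$, $\tau=Fm$ and $s_j=10\,G^{r+1-j}$.
2. In round $1$, query a set $Q$ of $4\tau$ independent draws from $\mu$. Write $V_j$ for the members of $K$ consistent with rounds $1,\dots,j$.
3. For $V\subseteq K$, define
$$\mathcal F_j(V)=\bigcup_{h\in V}\mathcal B(h,s_j)\quad(2\le j<r),$$
$$\mathcal F_r(V)=\Big\{\Delta(h,h'):h,h'\in V,\ \mu(\Delta(h,h'))>\tfrac1{50m}\Big\}.$$
4. In round $j=2,\dots,r$, find a smallest set that hits every member of $\mathcal F_j(V_{j-1})$ disjoint from $Q$. Abort if it has more than $30m$ points. Otherwise query it.
5. Return $V_r$.

Figure 1: The algorithm behind Theorem 3.

---

**Lower Bounds.** The first class consists of sets of density about $1/m$, any two of which share at most one point. Two positive examples identify the target, yet any $cm\ln m$ queries miss many of the sets.

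The second class has $r+1$ levels of geometrically decreasing mass, and each level encodes the location of the next. A random sample decodes all the levels at once. An adversary, however, can place level $j+1$ away from everything queried in the first $j$ rounds.

## 3 Conclusion and Future Directions

In the worst case, arbitrarily fast rates begin after $\Theta(m\log m)$ label queries, compared with $m\pm O(1)$ general binary queries. We do not determine the optimal onset for each individual class. It would be interesting to find a combinatorial description of it, and to find natural classes for which the algorithm in Figure 1 has an efficient counterpart.

## A Omitted Details from Section 1

The domain $\mathcal X$ is a Polish space. A passive learner is a deterministic, universally measurable map from a labeled sample and a test point to a label. An ERM for $\mathbb H$ returns a member of $\mathbb H$ consistent with the sample whenever one exists.

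Active learners may be randomized. The queries in a batch may depend on the pool and on the answers to earlier batches. The query budget holds on every execution. Our strategies stop and return an arbitrary output if they abort or if no candidate is consistent with the answers.

The active learners below choose their queries from a finite table of predictions of $A$ on the pool. Fixing one strategy for each possible table makes them universally measurable.

An infinite Littlestone tree for $\mathbb H$ is an infinite complete binary tree with nodes labeled by points and edges labeled $0$ and $1$, in which every finite path from the root is consistent with a member of $\mathbb H$. The Littlestone dimension is the supremum of the depths of finite trees with this property.

## B Upper Bounds

### B.1 Counting and containers

Fix a non-adaptive $m$-query learner, with $m\ge2$, that succeeds on each member of $K$ with probability at least $p\ge2/5$. Write $S=(S_1,\dots,S_m)$ and put
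$$\lambda=\ln(m+1),\qquad \mu(B)=\frac1m\sum_{i=1}^m\Pr[S_i\in B],\qquad d(g,h)=\mu(\Delta(g,h)).$$
For $g\in K$, $D\subseteq U$ and $\eta\ge0$, let
$$W(g,D,\eta)=\{h\in K:\mu(\Delta(g,h)\setminus D)\le\eta\}.$$

**Lemma 1.**

*(a) $|K|\le2^m/p$.*

*(b) $\ln|W(g,D,\eta)|\le2+20m\mu(D)+20m\lambda\eta$.*

*(c) A subset of $K$ with $d$-diameter at most $1/(50m)$ has at most two members. If $p\ge3/5$, it has at most one.*

*Proof.* For fixed $(S,\omega)$, concepts on which the learner succeeds have distinct label vectors on $S$. So it succeeds on at most $2^m$ concepts. Taking expectations gives (a).

For (b), let $h\in W(g,D,\eta)$. Let $E_h$ be the event that the learner succeeds on $h$, at most $20m\mu(D)$ positions of $S$ lie in $D$, and at most $20m\eta$ positions lie in $\Delta(g,h)\setminus D$. By Markov's inequality, $\Pr[E_h]\ge\frac25-\frac2{20}=\frac3{10}$.

For fixed $(S,\omega)$, the concepts for which $E_h$ occurs have distinct label vectors. Each vector is determined by its entries at the positions in $D$ and by the set of other positions where it differs from $g(S)$. So there are at most $2^{20m\mu(D)}(m+1)^{20m\eta}$ such concepts. Take expectations and use $\ln(10/3)<2$.

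For (c), two concepts at distance at most $1/(50m)$ agree on $S$ except with probability $1/50$. The learner succeeds on at most one of any set of concepts that agree on $S$. So the success probabilities of two such concepts sum to at most $1+1/50<2\cdot\frac35$. Those of three sum to at most $1+2\cdot\frac2{50}<3\cdot\frac25$. ∎

Let $K[g,J]$ be the set of members of $K$ that agree with $g$ on $J$.

**Lemma 2.** *Let $F\ge160\lambda$ and $\tau=Fm$. For each $g\in K$ and $s>0$, there are a family $\mathcal B(g,s)$ of subsets of $U$ and a family $\mathcal W(g,s)$ of subsets of $K$ such that:*

*(a) $\sum_{B\in\mathcal B(g,s)}e^{-\tau\mu(B)}\le e^{-s}$;*

*(b) $|\mathcal W(g,s)|\le2e^s$, and each $W\in\mathcal W(g,s)$ has $\ln|W|\le4+80s/F$;*

*(c) if $J$ hits every member of $\mathcal B(g,s)$, then $K[g,J]$ is contained in a member of $\mathcal W(g,s)$.*

*Proof.* Put $b=2s/\tau$, $a=2+20mb=2+40s/F$ and $\eta=8a/\tau$. For a sequence $h_1,\dots,h_t$ in $K$, with $t\ge0$, let $D_0=\emptyset$ and $D_i=D_{i-1}\cup\Delta(g,h_i)$. Call the sequence a *chain* if
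$$\mu(D_{i-1})\le b\quad\text{and}\quad\mu(D_i\setminus D_{i-1})>\eta\qquad\text{for all }1\le i\le t.$$
Its *union* is $D_t$, and its *weight* is $e^{-\tau\mu(D_t)/2}$.

Consider a chain whose union $D$ has $\mu(D)\le b$. Group its one-step extensions by the integer $j\ge1$ for which the added mass lies in $(j\eta,(j+1)\eta]$. By Lemma 1(b), group $j$ has size at most
$$\exp\big(a+40m\lambda j\eta\big)\le\exp\big(a+\tau j\eta/4\big)=e^{a+2aj}.$$
Each extension in this group multiplies the weight by at most $e^{-\tau j\eta/2}=e^{-4aj}$. Since $a\ge2$, we have $\sum_{j\ge1}e^{a-2aj}\le1/2$. Chains with $\mu(D)>b$ have no extensions. By induction, the chains of length $t$ have total weight at most $2^{-t}$.

Let $\mathcal B(g,s)$ consist of the chain unions of mass greater than $b$. These come from nonempty chains, whose total weight is at most $1$. So the sum in (a) is at most $e^{-\tau b/2}=e^{-s}$.

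Let $\mathcal W(g,s)$ consist of the sets $W(g,D,\eta)$, where $D$ is a chain union of mass at most $b$. Each such chain has weight at least $e^{-s}$, and all chains together have weight at most $2$. This bounds $|\mathcal W(g,s)|$. By Lemma 1(b),
$$\ln|W(g,D,\eta)|\le a+160a\lambda/F\le2a,$$
which proves (b).

For (c), take a maximal chain with all members in $K[g,J]$. Its union $D$ is disjoint from $J$. Thus $D\notin\mathcal B(g,s)$, so $\mu(D)\le b$. By maximality, $K[g,J]\subseteq W(g,D,\eta)$. ∎

### B.2 Repairing a sample

Let $\tau$ be a positive integer. Call a family $\mathcal F$ of subsets of $U$ *thin* if $\sum_{B\in\mathcal F}e^{-\tau\mu(B)}\le1/2$. Every member of a thin family has positive mass.

**Lemma 3.** *Let $\mathcal F$ be thin, let $Q$ consist of $4\tau$ independent draws from $\mu$, and let $z$ be a positive integer. With probability at least $1-e^{-z}$, some set of at most $z$ points hits every member of $\mathcal F$ that is disjoint from $Q$.*

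*Proof.* Call a nonempty sequence $B_1,\dots,B_t$ in $\mathcal F$ *spread* if each $B_i$ has at least half its mass outside the earlier sets. Its union $D$ satisfies $2\mu(D)\ge\sum_i\mu(B_i)$. If $\mu(D)>z/(2\tau)$, then
$$\Pr[Q\cap D=\emptyset]\le e^{-4\tau\mu(D)}\le e^{-z}\prod_{i=1}^te^{-\tau\mu(B_i)}.$$
Summing over these sequences gives at most $e^{-z}\sum_{t\ge1}2^{-t}=e^{-z}$. So, with probability at least $1-e^{-z}$, every spread sequence of sets missed by $Q$ has a union of mass at most $z/(2\tau)$.

Assume this holds and that $Q$ misses some member of $\mathcal F$. Take a maximal spread sequence of missed members, with union $D$. By maximality, each missed $B$ has $\mu(B\cap D)\ge\mu(B)/2$. Hence $\mu(B\mid D)\ge\tau\mu(B)/z$. A set of $z$ independent draws from $\mu(\cdot\mid D)$ misses $B$ with probability at most $e^{-\tau\mu(B)}$. These probabilities sum to at most $1/2$, so some choice of $z$ points hits every missed member. ∎

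### B.3 Proof of the upper bounds in Theorem 3

**Lemma 4.** *The algorithm in Figure 1 makes $O(mk^{1/r}+m\lambda)$ queries. For each target $g\in K$, with probability at least $1-e^{-k}$, it returns a set that contains $g$ and has diameter at most $1/(50m)$.*

*Proof.* The number of queries is at most $4\tau+30mr$, and $r\le\lceil\lambda\rceil$.

Fix $g$. Let $2\le j\le r$ and $W\in\mathcal W(g,s_{j-1})$. We claim that $\mathcal F_j(W)$ is thin. Since $s_{j-1}=Gs_j$, $F\ge2000G$ and $s_j\ge10$, Lemma 2(b) gives
$$\ln|W|\le4+s_j/25\le s_j-1.$$
For $j<r$, Lemma 2(a) bounds the sum in the definition of thinness by $|W|e^{-s_j}\le1/e$. For $j=r$, that sum is at most
$$|W|^2e^{-F/50}\le e^{20G-40G}\le1/2.$$
This proves the claim.

The families $\mathcal F_j(W)$ do not depend on $Q$. Since $s_1=10k\le20m$ and $r\le m$, there are at most $2me^{20m}$ of them. Apply Lemma 3 to each with $z=30m$. The conclusion holds for all of them except with probability $2me^{-10m}\le e^{-9m}\le e^{-4k}$. By Lemma 2(a), $Q$ also hits every member of $\mathcal B(g,s_1)$ except with probability $e^{-10k}$. The two failure probabilities sum to at most $e^{-k}$. Assume that neither failure occurs.

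We show by induction that, for $1\le j<r$, the set $V_j$ is contained in a member of $\mathcal W(g,s_j)$. For $j=1$ this is Lemma 2(c).

Now let $2\le j\le r$, and suppose $V_{j-1}\subseteq W\in\mathcal W(g,s_{j-1})$. Then $\mathcal F_j(V_{j-1})\subseteq\mathcal F_j(W)$, so round $j$ does not abort. After this round, the queried points hit every member of $\mathcal F_j(V_{j-1})$.

If $j<r$, this family includes $\mathcal B(g,s_j)$, because $g\in V_{j-1}$. Lemma 2(c) completes the induction step. If $j=r$, every pair in $V_{r-1}$ at distance more than $1/(50m)$ has been separated by a query. So $V_r$ has the required diameter. ∎

*Proof of Theorem 3, parts 1–3.* For part 1, suppose first that $r=1$ or $k\le\lambda$. Run the non-adaptive learner $\lceil50k\rceil$ times in one batch and return the most frequent output. By Hoeffding's inequality this fails with probability at most $e^{-k}$. It uses $O(mk)$ queries, which is within the claimed bound in both cases.

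Otherwise apply Lemma 4 with $\min\{r,\lceil\lambda\rceil\}$ rounds. Capping the number of rounds is harmless, since $k^{1/\lceil\lambda\rceil}\le(2m)^{1/\lambda}\le e^2$. By Lemma 1(c), the returned set is $\{g\}$.

For part 2, take $k=2m$. Lemma 1(a) gives $|K|e^{-2m}<1$. So some fixed choice of the random bits works for every $g\in K$.

For part 3, apply Lemma 4 with $k=2m$ and $r=\lceil\lambda\rceil$, and fix the random bits in the same way. By Lemma 1(c), at most two candidates remain. One more query separates them. ∎

### B.4 From finite classes to distributions

Draw an unlabeled pool $X_1,\dots,X_M$ with $M\ge30m^2$, and let $Y_1,\dots,Y_M$ be its hidden labels. Define a non-adaptive learner on $U=[M]$ as follows. It draws $S$ uniformly from $[M]^m$ and trains $A$ on the points $X_{S_i}$ with the labels it receives. It outputs the received labels at the indices in $S$, and the predictions of $A$ at all other indices.

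Let $K_p\subseteq\{0,1\}^{[M]}$ be the set of labelings on which this learner succeeds with probability at least $p$. The set $K_p$ depends only on $A$ and the unlabeled pool.

**Lemma 5.** *Let $(q,p)$ be $(2/3,3/5)$ or $(1/2,2/5)$. If $A$ has zero error with probability at least $q$ on $m$ examples from $\mathrm P$, then $(Y_1,\dots,Y_M)\in K_p$ except with probability $e^{-M/(450m^2)}$.*

*Proof.* Let $Z$ be the fraction of tuples in $[M]^m$ for which $A$, trained on the true labels, has zero error. A random tuple has distinct entries with probability at least $1-m^2/M$. Hence $\mathbb E Z\ge q-1/30$.

Changing one labeled example changes $Z$ by at most $m/M$. By McDiarmid's inequality, $Z\ge q-1/15\ge p$ except with probability $e^{-M/(450m^2)}$.

A pool point whose index is outside a tuple is independent of the classifier trained on that tuple. So, almost surely, every zero-error classifier counted by $Z$ is correct at all such points. The non-adaptive learner therefore succeeds on the true labeling with probability at least $Z$. ∎

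*Proof of the upper bound in Theorem 1.* Apply Theorem 3 to $K_{3/5}$. If $\ln(1/\delta)\le m$, use part 1 with parameter $k+1$. Otherwise use part 2. Within the claimed budget, this recovers all the labels of the pool except with probability $\delta/e+e^{-M/(450m^2)}$.

Split the pool into $\lfloor M/m\rfloor$ disjoint batches of size $m$. Train $A$ on each batch using the recovered labels, and output the pointwise majority. With the true labels, more than half of these classifiers have zero error, except with probability $e^{-\lfloor M/m\rfloor/18}$. In that case their majority also has zero error. A suitable $M=O(m^2\ln(1/\delta))$ makes the total failure probability at most $\delta$. ∎

For Example 1, Lemma 1(a) gives $|K_{3/5}|\le2^{m+1}$. So $m+1$ binary queries, asked in one round, reveal the index of the true labeling in $K_{3/5}$. The rest of the proof is unchanged.

*Proof of Theorem 2, parts 1 and 2.* For part 1, given $n$, let $m\ge2$ be the largest integer with $C\Phi_r(m)\le n$. If there is none, output any classifier. Otherwise apply Theorem 1 with $\delta=\min\{R(n),1/10\}$. Since $k\le m$, the budget suffices when $C$ is large enough. If $n\ge C\Phi_r(m_A(\mathrm P))$, then $m\ge m_A(\mathrm P)$, so the expected error is at most $\delta$.

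For part 2, let $m$ be the largest integer with $Cm\ln m\le n$, and suppose $m\ge m_A^{1/2}(\mathrm P)$. Take $M=2tm$, and recover the labels of the pool by applying Theorem 3(3) to $K_{2/5}$. Train $A$ on $t$ disjoint batches from the first half of the pool. Output one of these classifiers that makes no mistake on the second half, if there is one.

With the true labels, some batch gives zero error except with probability $2^{-t}$. A classifier with error above $\varepsilon$ passes the test with probability at most $e^{-\varepsilon tm}$. The expected error is therefore at most
$$e^{-M/(450m^2)}+2^{-t}+te^{-\varepsilon tm}+\varepsilon.$$
Choose $\varepsilon=R(n)/2$ and then $t$ large enough. Neither choice depends on $\mathrm P$. ∎

## C Lower Bounds

We construct countably many finite classes on pairwise disjoint finite domains, which we call *components*. Extend each concept by zero outside its component, and let $\mathbb H_0$ be the union of these classes. Each point is labeled $1$ by only finitely many concepts. So the $1$-branch at the root of any Littlestone tree has finite depth, and $\mathbb H_0$ has no infinite Littlestone tree.

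Each hard distribution has the uniform marginal on one component and a target from that component's class. The marginal does not depend on the target, so the unlabeled data can be treated as part of the learner's random bits. Queries outside the component return $0$. Zero error means agreeing with the target on the whole component.

### C.1 The logarithm is necessary

**Lemma 6.** *For every sufficiently large integer $\ell$, put $M=\lceil\ell^{1.1}\rceil$ and $L=\lceil\ell^{1.5}\rceil$. There is a family of at most $L$ subsets of $[M]$ such that:*

*(a) every member has at least $M/(2\ell)$ points;*

*(b) any two members share at most one point;*

*(c) for every integer $0\le n\le(\ell\ln\ell)/20$ and every $J\subseteq[M]$ with $|J|\le n$, at least $1+\frac L3e^{-2n/\ell}$ members are disjoint from $J$.*

*Proof.* Draw $L$ sets independently, including each point independently with probability $1/\ell$. By a Chernoff bound, (a) fails with probability at most $Le^{-\ell^{0.1}/8}=o(1)$.

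The expected number of pairs of sets sharing two points is at most $L^2M^2\ell^{-4}=O(\ell^{1.2})$. With probability $1-o(1)$, there are at most $\ell^{1.3}$ such pairs.

Fix $n$ and $J$ as in (c). The number of sets disjoint from $J$ is binomial, with mean at least $\nu=Le^{-2n/\ell}\ge\ell^{1.4}$. It is below $\nu/2$ with probability at most $e^{-\nu/8}$. There are $e^{O(\ell\ln^2\ell)}$ pairs $(n,J)$. So, with probability $1-o(1)$, every such count is at least $\nu/2$.

Fix an outcome with all three properties, and delete one set from each pair that shares two points. Then (b) holds. Part (c) follows because $\nu/2-\ell^{1.3}\ge1+\nu/3$ for large $\ell$. ∎

Take one component for each large $\ell$, with the indicators of these sets as concepts. Any two concepts in the union of these components share at most one positive point. In a Littlestone tree of depth $3$, the two leaves below the path $(1,1)$ would give two concepts sharing two positive points. So this union has Littlestone dimension at most $2$.

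Let $\ell=\lfloor m/18\rfloor$. Two distinct positive examples leave only the target consistent in $\mathbb H_0$. Until two have appeared, each draw gives a new one with probability at least $1/(2\ell)-1/M\ge1/(3\ell)$. The expected waiting time is at most $6\ell$. By Markov's inequality, every ERM has $m_A(\mathrm P)\le m$.

Now fix the random bits of an active learner with $n\le(\ell\ln\ell)/20$ queries. Let $J$ be the set it queries in the component when every answer is $0$. All targets disjoint from $J$ produce the same transcript, and the output is correct for at most one of them. Averaging over the random bits and a uniformly chosen target, we find a target with
$$\Pr[\mathrm{er}(\hat h_n)>0]\ge\tfrac13e^{-2n/\ell},\qquad \mathbb E[\mathrm{er}(\hat h_n)]\ge\frac{e^{-2n/\ell}}{3M}.\tag{1}$$
This holds for any number of rounds.

### C.2 Fewer rounds require more queries

**Lemma 7.** *Let $r\ge1$, and let $G\ge2$ and $\ell$ be powers of two with $G^r\le\ell/8$ and $G\ge\ln(G\ell)$. There is a class $K$ with $|K|\le e^{6G^r}$, on a domain of size at most $e^{5G^r}$, such that:*

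*(a) for each target in $K$, with probability at least $2/3$, a sample of $12\ell$ uniform examples rules out all other members of $K$ and the zero function;*

*(b) no deterministic $r$-round strategy with $G\ell/4$ queries identifies every member of $K$.*

*Proof.* Put $L=G\ell$ and $b=5G^r$. The domain is $[L]\times\mathbb F_2^b$, and we call the first coordinate the *column*. Since $L\le e^G$, the domain has size at most $e^{5G^r}$.

Let $t_j=G^{r+2-j}$ for $1\le j\le r+2$. Then $\sum_jt_j\le2G^{r+1}\le L/4$. Fix a set $T_1$ of $t_1$ columns. For $2\le j\le r+1$, partition the columns into blocks of size $2t_j$, and let $\mathcal T_j$ consist of all $t_j$-element subsets of single blocks. Since $\ln L\le G\le t_j$,
$$|\mathcal T_j|+1\le L\,4^{t_j}\le e^{3t_j}.$$

A concept is specified by a bit $\beta$ and sets $T_j\in\mathcal T_j$ for $2\le j\le r+1$, with $T_1,\dots,T_{r+1}$ pairwise disjoint. The *message* of level $j$ is $T_{j+1}$ for $j\le r$, and is $\beta$ for $j=r+1$. Level $j$ has at most $e^{3t_{j+1}}-1$ possible messages. Because $2^b\ge e^{3G^r}$, we can fix an injective encoding of them by nonzero vectors of $\mathbb F_2^b$.

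Let $a_j$ be the vector encoding the message of level $j$. The concept labels $(u,z)$ by $\langle a_j,z\rangle$ if $u\in T_j$, and by $0$ if $u$ lies in no $T_j$. The number of concepts is at most $\exp\big(3\sum_{j\ge2}t_j\big)\le e^{6G^r}$.

For (a), compare another concept with the target at the first level $j$ where their messages differ. They have the same set $T_j$, on which the other concept uses a vector $a\ne a_j$. The zero function is the case $j=1$, $a=0$. A uniform example lies in a column of $T_j$ and distinguishes $a$ from $a_j$ with probability
$$\frac{t_j}{2L}=\frac{t_{j+1}}{2\ell}.$$
All $12\ell$ examples fail to do so with probability at most $e^{-6t_{j+1}}$. A union bound over the pairs $(j,a)$ bounds the failure probability by
$$\sum_{j=1}^{r+1}e^{-3t_{j+1}}\le\sum_{t\ge1}e^{-3t}<\frac13.$$

For (b), we describe an adversary. When the queries of round $j\le r$ arrive, it has already fixed $T_1,\dots,T_j$. Call a column *forbidden* if it belongs to one of these sets or has been queried in rounds $1,\dots,j$. At most $L/4+L/4$ columns are forbidden. So some block of size $2t_{j+1}$ contains at least $t_{j+1}$ other columns, and the adversary chooses $T_{j+1}$ from them.

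This choice determines $a_j$. The adversary answers queries in $T_1,\dots,T_j$ using $a_1,\dots,a_j$, and answers $0$ elsewhere. Later sets avoid all columns queried so far, so these answers remain valid. After round $r$, no column of $T_{r+1}$ has been queried. Both values of $\beta$ are consistent with the transcript, and they give different concepts. ∎

Include one component in $\mathbb H_0$ for each admissible triple $(r,G,\ell)$. Concepts from other components vanish on it. So, by (a), every ERM has $m_A(\mathrm P)\le12\ell$.

By (b), an $r$-round learner with $n\le G\ell/4$ queries fails on some target for each fixing of its random bits. Averaging over targets gives one with
$$\Pr[\mathrm{er}(\hat h_n)>0]\ge e^{-6G^r},\qquad\mathbb E[\mathrm{er}(\hat h_n)]\ge e^{-11G^r}.\tag{2}$$

### C.3 Completing the lower bounds

*Proof of the lower bound in Theorem 1.* Consider a learner with $n$ queries and failure probability at most $\delta\le1/10$. By (1), with $\ell=\lfloor m/18\rfloor$, either $n>(\ell\ln\ell)/20$ or
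$$n\ge\frac\ell2\ln\frac1{3\delta}\ge\frac\ell4\ln\frac1\delta.$$
Thus $n=\Omega(m\min\{k,\ln m\})$.

If $k^{1/r}<800\ln m$, then $k^{1/r}\le800\min\{k,\ln m\}$, and this bound already covers the second term.

Otherwise, let $\ell$ be the largest power of two at most $m/12$, and let $G$ be the largest power of two at most $k^{1/r}/200$. Then
$$\ell>\frac m{24},\qquad G^r\le\frac k{200}\le\frac\ell8,\qquad G>\frac{k^{1/r}}{400}\ge2\ln m\ge\ln(G\ell).$$
So Lemma 7 applies. Since $e^{-6G^r}>e^{-k}\ge\delta$, inequality (2) forces
$$n>G\ell/4\ge mk^{1/r}/38400.\qquad∎$$

*Proof of Theorem 2(3) and of tightness in Theorem 3.* Suppose first that $m^{1/r}<800\ln m$. Take $\ell=\lfloor m/18\rfloor$ and $n=\lfloor(\ell\ln\ell)/20\rfloor$, so that $n\ge c\Phi_r(m)$. For large $m$, inequality (1) gives expected error at least $m^{-2}>e^{-n}$.

Otherwise, choose $G$ and $\ell$ as in the preceding proof with $k=m$, and take $n=G\ell/4$. Then $n\ge c\Phi_r(m)$, and $n\ge m$ for large $m$. Inequality (2) gives expected error at least $e^{-11m/200}>e^{-n}$.

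In both cases the targets form a finite class that $m$ uniform examples identify with probability at least $2/3$, and no $r$-round strategy with $n$ queries identifies all of them. Hence Theorem 3(2) is tight. ∎
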